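# A short proof and a correction of the coverage theorem for the single replication procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single replication procedure of Bayraksan and Morton forms a confidence interval on the optimality gap of a candidate solution to a stochastic program by solving one sampled problem. Their main theorem gives asymptotic coverage of at least $1-\alpha$ under i.i.d. sampling, a compact feasible set, and a continuous cost with a square-integrable envelope. We give a short proof whose only probabilistic limit theorems are the scalar law of large numbers and the scalar central limit theorem. It uses neither uniform convergence nor consistency of the sampled solutions. The proof covers every $\alpha\le 1/2$, and every $\alpha>1/2$ provided the cost difference between the candidate and some optimal solution has positive variance. The original statement omits this proviso, and we show that it is false without it. For $\alpha\le1/2$, the argument extends to lower semicontinuous costs with pointwise second moments, assuming measurability of local infima and existence of an optimal solution.

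## 1. Introduction

Our subject is the stochastic program

$$z^*=\min_{x\in X}Ef(x,\tilde\xi), \tag{SP}$$

in which $X\subseteq\mathbb R^d$ is the feasible set, $\tilde\xi$ is a random vector, and the cost $f$ is real-valued and jointly measurable. We write $X^*$ for the set of optimal solutions. Until Section 4 we work under the hypotheses of Bayraksan and Morton [2]:

- (A1) With probability one (w.p.1), $x\mapsto f(x,\tilde\xi)$ is continuous on $X$.
- (A2) $E\sup_{x\in X}f^2(x,\tilde\xi)<\infty$.
- (A3) $X$ is nonempty and compact.

Throughout, $\tilde\xi^1,\tilde\xi^2,\ldots$ are independent and identically distributed (i.i.d.) copies of $\tilde\xi$. They define the sampled problem

$$z_n^*=\min_{x\in X}\bar f_n(x),\qquad \bar f_n(x)=\frac1n\sum_{i=1}^nf(x,\tilde\xi^i), \tag{SP$_n$}$$

and $x_n^*$ denotes any measurable choice of a minimizer.

A fixed candidate $\hat x\in X$ has optimality gap $\mu_{\hat x}=Ef(\hat x,\tilde\xi)-z^*$. Its natural estimator is $G_n(\hat x)=\bar f_n(\hat x)-z_n^*$. Let $\sigma^2(x)$ be the variance of $f(\hat x,\tilde\xi)-f(x,\tilde\xi)$, and let $s_n^2(x)$ be the corresponding sample variance, with divisor $n-1$. Let $z_\alpha$ be the $1-\alpha$ quantile of a standard normal random variable $N$. The main result of [2], its Theorem 1, asserts that under (A1)–(A3), for $0<\alpha<1$,

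$$\liminf_{n\to\infty}P\left(\mu_{\hat x}\le G_n(\hat x)+\frac{z_\alpha s_n(x_n^*)}{\sqrt n}\right)\ge1-\alpha. \tag{1}$$

This paper gives a short, self-contained proof of (1). We exclude only the case in which both $\alpha>1/2$ and $\sigma^2$ vanishes on all of $X^*$. There the assertion is false in general, and we give a counterexample for every $\alpha>1/2$. This correction does not affect confidence levels of 50% or more.

Section 2 reviews the original proof and related work. Section 3 contains the new proof and the counterexample. Section 4, which is not needed for that proof, weakens (A1) and (A2) when $\alpha\le1/2$. Section 5 concludes.

## 2. Earlier procedures and proofs

The inequality $Ez_n^*\le z^*$, due to Mak, Morton and Wood [9] and to Norkin, Pflug and Ruszczyński [10], shows that $EG_n(\hat x)\ge\mu_{\hat x}$. The estimator need not be asymptotically normal, so the multiple replications procedure of [9] averages independent copies of it. Bayraksan and Morton [2] showed that one copy suffices; see also their tutorial [3].

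Their proof bounds $G_n(\hat x)$ below by $\bar f_n(\hat x)-\bar f_n(x^*)$, where $x^*$ is a fixed optimal solution of extreme variance. We keep this idea. Most of their work goes into controlling $s_n^2(x_n^*)$, and it proceeds as follows.

1. A uniform law of large numbers and the convergence $z_n^*\to z^*$ are quoted from Rubinstein and Shapiro [11].
2. The limit points of $\{x_n^*\}$ are placed in $X^*$.
3. Two more applications of the uniform law yield uniform convergence of $s_n^2$ to $\sigma^2$.
4. A subsequence argument confines the limit points of $s_n^2(x_n^*)$ between the extreme variances on $X^*$.

Our proof uses none of these four steps. We rewrite the coverage event so that an ordinary sample mean takes the place of the sample variance. This is the classical passage from Student's statistic to a self-normalized sum; see Efron [5]. We then bound that sample mean from one side, by adding a penalty for suboptimality and taking infima over a finite cover of $X$. The covering device is Wald's [13]. It also underlies standard proofs of uniform laws, but we need it only once and we write it out in full.

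Other approaches to confidence bounds include Shapiro's limit theorem for $z_n^*$ under a Lipschitz condition [12], the analysis of sampling-based decomposition by Glynn and Infanger [7], and the bagging method of Lam and Qian [8]. Van Beesten, Koning and Morton [4] carry the procedure of [2] over to risk-averse problems, retaining (A1)–(A3) for a reformulated problem. For discontinuous costs, Artstein and Wets [1] prove a law of large numbers and consistency under lower semicontinuity, and Eichhorn and Römisch [6] obtain resampling intervals for integer recourse from empirical process theory.

## 3. Single replication procedure

The single replication procedure (SRP) of [2] is as follows, with $t_{n-1,\alpha}$ the $1-\alpha$ quantile of Student's distribution on $n-1$ degrees of freedom.

**SRP:**

*Input:* A candidate $\hat x\in X$, a sample size $n\ge2$ and $\alpha\in(0,1)$.

*Output:* A one-sided confidence interval on $\mu_{\hat x}$.

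1. Draw $\tilde\xi^1,\ldots,\tilde\xi^n$ and find a minimizer $x_n^*$ of (SP$_n$).
2. From the same observations, compute $G_n(\hat x)$ and $s_n(x_n^*)$.
3. Report $\left[0,\;G_n(\hat x)+t_{n-1,\alpha}s_n(x_n^*)/\sqrt n\right]$.

For the analysis, we center the cost difference at the true gap. Put

$$u(x,\xi)=f(x,\xi)-f(\hat x,\xi)+\mu_{\hat x},\qquad \bar u_n(x)=\frac1n\sum_{i=1}^nu(x,\tilde\xi^i),\qquad q_n(x)=\frac1n\sum_{i=1}^nu^2(x,\tilde\xi^i).$$

Then $Eu(x,\tilde\xi)=Ef(x,\tilde\xi)-z^*$ is zero on $X^*$ and positive elsewhere. In particular, $Eu^2(x,\tilde\xi)=\sigma^2(x)$ on $X^*$. Directly from the definitions,

$$\mu_{\hat x}-G_n(\hat x)=\bar u_n(x_n^*)=\min_{x\in X}\bar u_n(x),\qquad s_n^2(x)=\frac n{n-1}\left(q_n(x)-\bar u_n^2(x)\right). \tag{2}$$

By (A2), $\sup_{x\in X}|u(x,\tilde\xi)|$ is square integrable. Hence, by (A1) and dominated convergence, $Eu(\cdot,\tilde\xi)$ and $Eu^2(\cdot,\tilde\xi)$ are continuous. So $X^*$ is nonempty and compact, and we may fix

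$$x^*\in\arg\min_{x\in X^*}\kappa\sigma^2(x),\qquad\text{where }\kappa=z_\alpha|z_\alpha|.$$

The signed square $\kappa$ lets us treat all values of $\alpha$ together. The following proposition is the only asymptotic fact about $x_n^*$ that we need.

**Proposition 1.** *Assume (A1)–(A3) and i.i.d. sampling, and let $c<\kappa\sigma^2(x^*)$. Then, w.p.1, $\kappa q_n(x_n^*)>c$ for all sufficiently large $n$.*

*Proof.* Fix $x\in X$. Choose $\lambda\ge0$ so that the function

$$h(y,\xi)=\kappa u^2(y,\xi)+\lambda\left[u(y,\xi)-u(x^*,\xi)\right] \tag{3}$$

satisfies $Eh(x,\tilde\xi)>c$. If $x\in X^*$, then $\lambda=0$ works by the choice of $x^*$. Otherwise the bracket has positive mean at $y=x$, and any large $\lambda$ works.

Let $U_x$ be an open ball in $X$ centered at $x$, and let $H_x(\xi)=\inf_{y\in U_x}h(y,\xi)$. By (A1), this infimum is measurable and tends to $h(x,\tilde\xi)$, w.p.1, as the radius shrinks. By dominated convergence we can fix a radius for which $EH_x(\tilde\xi)>c$.

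Since $x_n^*$ minimizes $\bar u_n$, whenever $x_n^*\in U_x$ we have

$$\kappa q_n(x_n^*)\;\ge\;\kappa q_n(x_n^*)+\lambda\left[\bar u_n(x_n^*)-\bar u_n(x^*)\right]\;\ge\;\frac1n\sum_{i=1}^nH_x(\tilde\xi^i). \tag{4}$$

Finitely many of the balls $U_x$ cover $X$. By the strong law of large numbers, w.p.1 the corresponding finitely many averages on the right of (4) all eventually exceed $c$. □

**Theorem 1.** *Assume (A1)–(A3) and i.i.d. sampling, and let $\hat x\in X$ and $0<\alpha<1$. If $\alpha>1/2$, assume also that $\sigma^2(x)>0$ for some $x\in X^*$. Then (1) holds.*

*Proof.* By (2), the event in (1) is $\sqrt n\,\bar u_n(x_n^*)\le z_\alpha s_n(x_n^*)$. Apply the strictly increasing map $t\mapsto t|t|$ to both sides and substitute for $s_n^2$ from (2). The event becomes

$$\varphi_n\big(\bar u_n(x_n^*)\big)\le\kappa q_n(x_n^*),\qquad\text{where }\varphi_n(t)=(n-1)t|t|+\kappa t^2 .$$

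For $n>1+|\kappa|$ the function $\varphi_n$ is increasing. As $\bar u_n(x_n^*)\le\bar u_n(x^*)$, the event then occurs whenever

$$T_n:=\varphi_n\big(\bar u_n(x^*)\big)\le\kappa q_n(x_n^*). \tag{5}$$

If $\sigma^2(x^*)=0$, then $\kappa\ge0$, because for $\kappa<0$ the point $x^*$ maximizes $\sigma^2$ on $X^*$. Also $T_n=0$, w.p.1, so (5) holds w.p.1.

If $\sigma^2(x^*)>0$, the central limit theorem gives $\sqrt n\,\bar u_n(x^*)\Rightarrow\sigma(x^*)N$, where $\Rightarrow$ is convergence in distribution. Hence $T_n\Rightarrow\sigma^2(x^*)N|N|$, and this limit has no atoms. For each $c<\kappa\sigma^2(x^*)$, Proposition 1 yields

$$P\big(T_n\le\kappa q_n(x_n^*)\big)\;\ge\;P(T_n\le c)-P\big(\kappa q_n(x_n^*)\le c\big)\;\longrightarrow\;P\big(\sigma^2(x^*)N|N|\le c\big).$$

As $c\uparrow\kappa\sigma^2(x^*)$, the right side tends to $P(N|N|<z_\alpha|z_\alpha|)=P(N<z_\alpha)=1-\alpha$. □

For $\alpha\le1/2$ we have $t_{n-1,\alpha}\ge z_\alpha$, so the interval reported by the SRP inherits the guarantee (1).

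The proof in [2] treats the cases $\hat x\in X^*$ and $\sigma^2(x^*)=0$ as immediate. They are immediate when $z_\alpha\ge0$. When $z_\alpha<0$, however, the term $z_\alpha s_n(x_n^*)/\sqrt n$ can outweigh $G_n(\hat x)-\mu_{\hat x}$. The next example shows that the variance condition in Theorem 1 cannot be dropped for any $\alpha>1/2$.

*Example 1.* Fix $\alpha>1/2$ and an even integer $m\ge2$. Let $X=[-1,1]$, $\hat x=0$, $\tilde\xi\sim N(0,1)$ and

$$f(x,\xi)=(m-1)x^m-mx^{m-1}\xi .$$

Then (A1)–(A3) hold, $X^*=\{0\}$ and $\mu_{\hat x}=\sigma^2(0)=0$. Let $\bar\xi$ and $S_n$ be the sample mean and sample standard deviation of the observations.

With probability tending to one, $0<|\bar\xi|<1$. Since $\bar f_n'(x)=m(m-1)x^{m-2}(x-\bar\xi)$, we then have

$$x_n^*=\bar\xi,\qquad G_n(\hat x)=|\bar\xi|^m,\qquad s_n(x_n^*)=m|\bar\xi|^{m-1}S_n .$$

The event in (1) reduces to $\sqrt n\,|\bar\xi|/S_n\ge m|z_\alpha|$, so its probability tends to $P(|N|\ge m|z_\alpha|)$. This is less than $1-\alpha$ for large $m$. Already for $m=2$ and $z_\alpha=-1$, the limit is about $0.046$, whereas $1-\alpha\approx0.159$.

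The failure does not depend on $\hat x$ being optimal. Adjoin the point $2$ to $X$, set $f(2,\xi)=1$ and take $\hat x=2$. Both $\mu_{\hat x}$ and $G_n(\hat x)$ increase by one, while $s_n(x_n^*)$ and the coverage probability are unchanged. □

A weaker statement does hold when $\alpha>1/2$ and $\sigma^2$ vanishes on $X^*$. In that case $G_n(\hat x)\ge\mu_{\hat x}$, w.p.1, by (2). Proposition 1 gives $q_n(x_n^*)\to0$, and hence $s_n(x_n^*)\to0$, w.p.1. So if we add $\delta/\sqrt n$ to the upper bound in (1), for any fixed $\delta>0$, the coverage probability tends to one.

## 4. Further analysis

Assumption (A1) generally fails when the second stage of a recourse problem has integer variables. For $\alpha<1/2$, our argument needs neither continuity nor an integrable envelope, because the parabola $\kappa t^2+\lambda t$ in (3) is bounded below. Consider the following weaker hypotheses.

- (A1′) W.p.1, $f(\cdot,\tilde\xi)$ is lower semicontinuous on $X$, and $\inf_{y\in U}f(y,\tilde\xi)$ is measurable for every open ball $U$ in $X$.
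- (A2′) $Ef^2(x,\tilde\xi)<\infty$ for each $x\in X$, and $X^*\ne\emptyset$.

**Theorem 2.** *Assume (A1′), (A2′), (A3) and i.i.d. sampling, and let $\hat x\in X$ and $0<\alpha\le1/2$. Then (1) holds.*

*Proof.* Problem (SP$_n$) has a minimizer by (A1′) and (A3). The proof of Theorem 1 applies unchanged once we know that $x^*$ exists and that the conclusion of Proposition 1 holds. Both are obvious for $\kappa=0$, so let $\kappa>0$.

For $\lambda\ge0$, flatten the parabola to the left of its vertex:

$$w_\lambda(t)=\max\{t,-\lambda/(2\kappa)\},\qquad\psi_\lambda(t)=\kappa w_\lambda^2(t)+\lambda w_\lambda(t).$$

The function $\psi_\lambda$ is continuous, nondecreasing and bounded below, and

$$\kappa w_\lambda^2(t)+\lambda t\;\le\;\psi_\lambda(t)\;\le\;\kappa t^2+\lambda t. \tag{6}$$

Define $L(x)=\sup_{\lambda\ge0}E\psi_\lambda(u(x,\tilde\xi))$. Since $w_\lambda^2(t)\uparrow t^2$ as $\lambda\to\infty$, (6) shows that $L=\kappa\sigma^2$ on $X^*$ and $L=+\infty$ elsewhere.

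Each $\psi_\lambda(u(\cdot,\tilde\xi))$ is lower semicontinuous, w.p.1. By Fatou's lemma so is its expectation, and therefore so is $L$. Thus $L$ attains its minimum on $X$ at some point $x^*$, which lies in $X^*$ and minimizes $\kappa\sigma^2$ there.

Now let $c<L(x^*)$ and $x\in X$. Choose $\lambda$ with $E\psi_\lambda(u(x,\tilde\xi))>c$, and replace (3) by

$$h(y,\xi)=\psi_\lambda(u(y,\xi))-\lambda u(x^*,\xi),$$

so that again $Eh(x,\tilde\xi)>c$. The infimum $H_x$ of $h$ over a ball $U_x$ is measurable by (A1′), since $\psi_\lambda$ is continuous and nondecreasing. It lies between the integrable variables $-\lambda^2/(4\kappa)-\lambda u(x^*,\tilde\xi)$ and $h(x,\tilde\xi)$. By lower semicontinuity, it increases to the latter as the radius shrinks.

Monotone convergence gives a radius with $EH_x(\tilde\xi)>c$. The right inequality in (6) shows that (4) still holds, and the finite cover completes the argument as before. □

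Under these hypotheses, the first step of the proof reviewed in Section 2 can be false.

*Example 2.* Let $X=\{0\}\cup\{1/j:j\ge1\}$ and $P(\tilde\xi=j)=2^{-j}$ for integers $j\ge1$. Set $f(0,\xi)=0$ and $f(1/j,\xi)=-2^j\mathbf 1\{\xi=j\}$. Then (A1′), (A2′) and (A3) hold, and $z^*=-1$.

The independent events $\{2^{\tilde\xi^n}\ge2n\}$ have probabilities at least $1/(2n)$. By the second Borel–Cantelli lemma, infinitely many of them occur, w.p.1. On the $n$th event, $z_n^*\le-2$. So, w.p.1, $z_n^*$ does not converge to $z^*$, and $\bar f_n$ does not converge uniformly to $Ef(\cdot,\tilde\xi)$. Theorem 2 nevertheless applies. □

## 5. Conclusions

Under (A1)–(A3) and i.i.d. sampling, the coverage theorem for the SRP follows from an algebraic identity, one finite cover, and the central limit theorem at one optimal solution. The theorem holds as stated in [2] for $\alpha\le1/2$. For $\alpha>1/2$ it holds when $\sigma^2$ is positive somewhere on $X^*$, and it can fail otherwise. Because the proof does not pass through consistency, for $\alpha\le1/2$ it extends to lower semicontinuous costs satisfying (A1′) and (A2′).
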